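\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Hardness of Attribute-Efficient Learning with Malicious Noise:\\ Near-Optimal Sample Lower Bounds for Sparse and Low-Rank Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
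We study how many examples a polynomial-time algorithm needs to learn a structured halfspace under malicious noise. Shen and Zhang learn $s$-sparse halfspaces under isotropic log-concave distributions from $\tilde O(s^2/\epsilon)$ examples, and ask whether the square is necessary. We prove that it is, assuming the bipartite planted clique conjecture. At any constant noise rate, no polynomial-time algorithm, proper or not, gains a constant advantage over random guessing from $s^{2-\gamma}$ examples, for any $\gamma>0$. The same reduction shows that low rank is of almost no use: halfspaces given by rank-one $p\times p$ matrices require $p^{2-\gamma}$ examples, nearly as many as unstructured ones. For the standard Gaussian distribution and noise rate proportional to $\epsilon$, we obtain the near-optimal bound $s^{2-\gamma}/\epsilon$. This bound holds for all efficient learners under nasty noise, and under malicious noise for those whose dependence on $\log(1/\delta)$ is additive. The main techniques are a Brownian bridge that runs along hidden directions of increasing dimension, and a dimension-free lemma that extracts an exactly isotropic log-concave distribution from a nearly Gaussian one.
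\end{abstract}

\section{Introduction}\label{sec:intro}

A learning algorithm is attribute-efficient if the number of examples it needs is governed by the number $s$ of relevant attributes, and depends only mildly on the dimension $d$. For halfspaces under well-behaved distributions, this property survives label noise at almost no cost. Polynomial-time algorithms reach any constant accuracy from $s\cdot\operatorname{polylog}(d)$ examples, even if an adversary flips a small constant fraction of the labels~\cite{PV13,Zha18}. Other structures behave in the same way. For instance, $O(p)$ Gaussian examples suffice when the weight vector is a rank-one $p\times p$ matrix~\cite{PV13}.

Under malicious noise~\cite{Val85,KL93} the adversary also controls the instances it corrupts. Shen and Zhang~\cite{SZ21} gave an attribute-efficient algorithm for this model. It works for every isotropic log-concave distribution, reaches error $\epsilon$ at noise rate $\eta=\Omega(\epsilon)$, and draws $\tilde O(s^2/\epsilon)$ examples.\footnote{$\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.} The square has no statistical explanation, since minimizing the number of disagreements needs only $\tilde O(s/\epsilon)$ examples~\cite{KL93,CDFSS99}. It enters through a semidefinite relaxation used to remove outliers, and it reappears in later work under a margin condition~\cite{ZS25}. This leaves two questions. 1) Is the square inherent, or can a better algorithm avoid it? This is the first open question of~\cite{SZ21}. 2) Do other structures, such as low rank, keep their value under malicious noise?

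We answer both under the bipartite planted clique conjecture. The square is inherent, and low rank saves no polynomial factor. The bounds hold for all polynomial-time algorithms, with no restriction on how they access the data.

\subsection{Main results}

The formal versions of the next two statements are Theorems~\ref{thm:main} and~\ref{thm:eps}. Both assume the bipartite planted clique conjecture, and $\gamma>0$ is an arbitrary constant.

\begin{theorem}[Informal]
Fix any malicious noise rate $\eta>0$ and any target error $\epsilon<1/2$. Under isotropic log-concave distributions, no polynomial-time algorithm learns
\begin{enumerate}
\item $s$-sparse halfspaces from $s^{2-\gamma}$ examples, or
\item halfspaces given by rank-one tensors in $(\R^p)^{\otimes q}$ from $p^{q-\gamma}$ examples, for any fixed $q\ge2$.
\end{enumerate}
\end{theorem}

Both exponents are optimal when $\eta$ is a small multiple of $\epsilon$. The first matches~\cite{SZ21}. The second matches the $\tilde O(d)$ bound of~\cite{She21}, which ignores the structure altogether.

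We can also determine the dependence on $\epsilon$ when the instances are standard Gaussian.

\begin{theorem}[Informal]
Let the instances be standard Gaussian and let $\eta=\xi\epsilon$ for any constant $\xi>0$. No polynomial-time algorithm learns $s$-sparse halfspaces from $s^{2-\gamma}/\epsilon$ examples under nasty noise, or from $O\big((s^{2-\gamma}+\log\frac1\delta)/\epsilon\big)$ examples under malicious noise.
\end{theorem}

For small $\xi$, a polynomial-time algorithm with $O\big((s^2\log d+\log\frac1\delta)/\epsilon\big)$ examples handles both settings of this theorem (Proposition~\ref{prop:upper}).

\subsection{Related works}

Awasthi, Balcan and Long~\cite{ABL17} first tolerated malicious noise of rate $\Omega(\epsilon)$ under isotropic log-concave distributions. Nasty noise, where the adversary may also delete examples, was introduced in~\cite{BEK02} and studied for halfspaces and their sparse generalizations in~\cite{DKS18,ZS23}. For a fixed distribution, nasty noise can be much harder than malicious noise~\cite{BHMS26}, so lower bounds do not pass automatically from the former to the latter.

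Servedio~\cite{Ser99} separated computational from statistical sample complexity in attribute-efficient learning, using concept classes built from cryptographic primitives. Daniely, Linial and Shalev-Shwartz~\cite{DLS13} gave a separation for distribution-free agnostic learning of halfspaces over sparse instances.

A gap between $s$ and $s^2$ was derived from planted clique for sparse PCA in~\cite{BR13}. For robust sparse mean estimation it was conjectured in~\cite{BDLS17} and proved for statistical query algorithms in~\cite{DKS17}. The closest work to ours is that of Brennan and Bresler~\cite{BB20}. They derive such gaps from variants of bipartite planted clique for robust sparse mean estimation, robust sparse regression and negatively spiked sparse PCA. Lou, Bresler and Pananjady~\cite{LBP25} treat sparse generalized linear models. Section~\ref{sec:compare} explains why halfspaces need a different reduction.

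\paragraph{Roadmap.}
Section~\ref{sec:prelim} defines the models and the conjecture. Section~\ref{sec:alg} describes the reduction and Section~\ref{sec:guarantee} states its guarantees. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

For a distribution $D$ on $\R^d$ and a vector $w\ne0$, let $D_w$ be the law of $(x,\sign(w\cdot x))$ with $x\sim D$. Under malicious noise of rate $\eta$, each example is drawn from $D_{w^*}$ with probability $1-\eta$ and is otherwise chosen by an adversary. As in~\cite{SZ21}, the learner knows the concept class and the family to which $D$ belongs, but knows neither $w^*$ nor $D$.

Our lower bounds use only i.i.d.\ examples. For measures, $P\ge cQ$ means that $P(E)\ge cQ(E)$ for every event $E$, and $\TV$ denotes total variation distance. A distribution $P$ of labeled examples is
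\begin{itemize}
\item an \emph{$\eta$-malicious version} of $D_{w^*}$ if $P\ge(1-\eta)D_{w^*}$;
\item an \emph{$\eta$-nasty version} of $D_{w^*}$ if $\TV(P,D_{w^*})\le\eta$.
\end{itemize}
A malicious adversary produces i.i.d.\ examples of the first kind by drawing its own examples from $(P-(1-\eta)D_{w^*})/\eta$. A nasty adversary produces the second kind through an optimal coupling.

The learner sees every label and may output any hypothesis $h$ that can be evaluated in polynomial time. The error of $h$ is $\Pr_{(x,y)\sim D_{w^*}}(h(x)\ne y)$. A lower bound in this model also bounds the number of instances drawn by an active learner. As is customary for reductions to Gaussian problems~\cite{BB20}, algorithms may compute with real numbers and sample Gaussian variables.

In the bipartite planted clique problem the input is a matrix $A\in\{\pm1\}^{N\times M}$. In the \emph{null case} it is uniformly random. In the \emph{planted case} we start from a uniformly random matrix, choose uniformly random sets $S\subseteq[N]$ and $S'\subseteq[M]$ of sizes $k$ and $\kappa$, and set all entries in $S\times S'$ to $+1$.

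\begin{assumption}[Bipartite planted clique]\label{as:bpc}
Fix an integer $C\ge1$ and $\beta\in(0,1/2)$. Let $M=N^C$, $k=\lfloor N^{1/2-\beta}\rfloor$ and $\kappa=\lfloor M^{1/2-\beta}\rfloor$. No randomized polynomial-time algorithm distinguishes the two cases with advantage $\Omega(1)$ as $N\to\infty$.
\end{assumption}

This is the bipartite case of Conjecture~2.3 in~\cite{BB20}, restricted to cliques that are polynomially below the square-root threshold. We use it with $M$ much larger than $N$.

We write $\cN(0,I)$ for the standard Gaussian, $\varphi$ for its density, and $\Phi$ for the univariate distribution function. A \emph{Gaussian matrix} has i.i.d.\ $\cN(0,1)$ entries. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\one_S\in\{0,1\}^N$ is the indicator of $S$. Logarithms are natural. In the reduction, asymptotic notation refers to $N\to\infty$ and is uniform in $S$.

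\section{Main Reduction}\label{sec:alg}

We give an overview, fix the parameters, and then explain the step that makes nearly noiseless labels possible.

\subsection{Overview}

Algorithm~\ref{alg:main} turns $A$ into pairs $(x,a)$ consisting of an instance and a real response. It draws $a$ first, and then builds $x$ so that $w\cdot x\approx a$ for most pairs. Here $w$ is a sparse vector determined by the clique, which the algorithm does not know. In the null case $x$ is independent of $a$.

The instance consists of blocks $1,\dots,T$ of increasing dimension. An auxiliary block $0$ is built first and later discarded. Block $t$ contains a hidden unit vector $v_t$, a normalized tensor power of $\one_S$. From $A$ we compute noisy copies $Y_{tj}$ of the matrices $v_tv_j^\top$ for $j<t$. Multiplication by $Y_{tj}$ reads the hidden projection of block $j$ and writes it along $v_t$. We use this to steer the sum of the hidden projections toward a multiple of $a$.

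Block $0$ encodes $a$. Its entries have mean zero given $a$, but they are very skewed. With probability at least $1-\tau$ its hidden projection is exactly $a$. The remaining pairs become the adversary's examples, and the algorithm does not know which ones they are.

\subsection{Hyper-parameter setting}\label{sec:param}

The reduction has two constant parameters, $\tau\in(0,1/2)$ and an integer $r\ge2$. Put
\[
L=\lceil\tau^{-2}\rceil,\qquad T=L^2,\qquad \Lambda=T+L,\qquad R=2(r+T),\qquad \Delta=T^2R^R .
\]
We invoke Assumption~\ref{as:bpc} with $M=N^{4R}$ and $\beta=1/(36R)$. For $0\le t\le T$ let
\[
d_t=N^{r+t},\qquad s_t=k^{r+t},\qquad v_t=s_t^{-1/2}\,\one_S^{\otimes(r+t)}\in\R^{d_t}.
\]
Let $\nu_t=\Lambda-t+1$ and $\mu=\kappa/\sqrt{2\Delta M}$. For $0\le j<t\le T$ define
\[
\lambda_{tj}=\mu\sqrt{s_ts_j},\qquad
c_{tj}=\begin{cases}\sqrt\Lambda/\nu_t,&j=0,\\ -1/\nu_t,&j\ge1.\end{cases}
\]
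The output consists of $n=N^r$ pairs in dimension $d'=d_1+\dots+d_T\le2N^{r+T}$. We regard $v_1,\dots,v_T$ as orthonormal vectors in $\R^{d'}$ and denote their span by $\cV_S$. For large $N$, every vector in $\cV_S$ has at most $2k^{r+T}$ nonzero entries. Thus $n$ is nearly the square of the sparsity when $r$ is much larger than $T$.

\begin{algorithm}[t]
\caption{From a Bipartite Graph to Contaminated Regression Pairs}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A matrix $A\in\{\pm1\}^{N\times M}$, parameters $\tau$ and $r$.
\ENSURE Pairs $(x_i,a_i)\in\R^{d'}\times\R$ for $1\le i\le n$.
\STATE Compute the matrices $Y_{tj}\in\R^{d_t\times d_j}$ of Lemma~\ref{lem:tensor}.
\STATE Draw independent $a_i\sim\cN(0,1)$ and $B_{li}\sim\operatorname{Bernoulli}(\tau/s_0)$ for $i\in[n]$, $l\in[d_0]$.
\STATE Define $X_0\in\R^{d_0\times n}$ by $X_0(l,i)=a_i\,s_0^{-1/2}\,(1-s_0B_{li}/\tau)$.
\FOR{$t=1,\dots,T$}
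\STATE $\Gamma_t\gets I_n-\sum_{j<t}(c_{tj}/\lambda_{tj})^2X_j^\top X_j$. Abort if $\Gamma_t$ is not positive semidefinite.
\STATE $X_t\gets\sum_{j<t}(c_{tj}/\lambda_{tj})\,Y_{tj}X_j+G_t\Gamma_t^{1/2}$, where $G_t\in\R^{d_t\times n}$ is a fresh Gaussian matrix.
\ENDFOR
\RETURN the pairs $(x_i,a_i)$, where $x_i$ concatenates the $i$-th columns of $X_1,\dots,X_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Steering a hidden projection}

\subsubsection{A direct attempt and why it fails}

Standard reductions produce instances $x=\zeta w+g$, with a latent scalar $\zeta$ and independent noise $g\sim\cN(0,I)$. A label based on $\zeta$ agrees with $\sign(w\cdot x)$ reliably only if $|\zeta|$ is typically large. The variance along $w$ is then large, so the clean instances are far from isotropic. In an isotropic distribution, conditioning on the label pushes the variance along $w$ below one. We therefore have to remove noise along an unknown direction.

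Given $Y=\lambda ww^\top+G$ with $G$ a $d\times d$ Gaussian matrix, one might subtract $Yg/\lambda$ from $g$. This cancels $w\cdot g$, but adds noise of variance about $d/\lambda^2$ to each coordinate. It helps only if $\lambda^2>d$, and then the top singular value of $Y$ already reveals the planted structure.

\subsubsection{A bridge through blocks of increasing dimension}

Rectangular matrices avoid this obstacle. A spike in a $d_t\times d_j$ matrix escapes the spectral test until $\lambda^2$ reaches about $\sqrt{d_td_j}$, whereas reading block $j$ accurately requires only $\lambda^2\gg d_j$. So a large block can react to the noise in a smaller one.

The influence goes in one direction only, and no block can cancel its own noise. A Brownian bridge works under the same constraint: each increment carries fresh noise, and the drift depends only on the past and the endpoint. Our coefficients $c_{tj}$ implement a discretized bridge. The resulting pairs are close in total variation to a Gaussian linear model with little noise. The distance is a small constant per pair, and we charge it to the adversary.

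\subsubsection{Comparison to prior works}\label{sec:compare}

Gaussian cloning, used in Lemma~\ref{lem:tensor}, is from~\cite{BBH18}. Multiplying by a bounded matrix and then topping up the noise covariance follows the dense Bernoulli rotations of~\cite{BB20}. Rare outliers that cancel a mean appear in~\cite{DKS17,BB20}, and the bridge drift is classical. To our knowledge, the regression reductions of~\cite{BB20,LBP25} produce responses dominated by noise, and the negative spikes of~\cite{BB20} have vanishing strength. Halfspace labels are noiseless, so they lie at the opposite extreme. Works that need a strong negative spike have taken its hardness as an assumption~\cite{KKMR24,BDT24}. The new ingredients here are the bridge across scales and the passage from approximate Gaussianity to purely additive noise (Lemma~\ref{lem:iso}).

\section{Hardness Guarantee}\label{sec:guarantee}

\begin{theorem}\label{thm:main}
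Suppose that Assumption~\ref{as:bpc} holds. Fix $\eta,\epsilon\in(0,1/2)$, $\gamma\in(0,1)$ and an integer $q\ge2$. Consider either of the following classes, with the stated sample size $m$:
\begin{enumerate}
\item $s$-sparse unit vectors in $\R^d$, where $d=s^q$ and $m=\lfloor s^{2-\gamma}\rfloor$;
\item unit vectors $u_1\otimes\dots\otimes u_q$ with $u_i\in\R^p$, where $d=p^q$ and $m=\lfloor p^{q-\gamma}\rfloor$.
\end{enumerate}
No polynomial-time algorithm has the following guarantee for all large $d$. For every isotropic log-concave $D$ and every $w^*$ in the class, given $m$ examples from any $\eta$-malicious version of $D_{w^*}$, it outputs a hypothesis of error at most $\epsilon$ with probability at least $2/3$.

The same is true for the single distribution $D=\cN(0,I)$ and $\eta$-nasty versions.
\end{theorem}

In particular, the sample complexity in~\cite{SZ21} cannot be improved to $s^{2-\gamma}\operatorname{polylog}(d)\,f(\epsilon,\delta)$ for any function $f$. This remains so if the noise tolerance is lowered to any positive function of $\epsilon$.

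\begin{theorem}\label{thm:eps}
Suppose that Assumption~\ref{as:bpc} holds. Fix $\xi,\gamma\in(0,1)$, $C\ge1$ and an integer $q\ge2$. Let $\epsilon=\epsilon(s)\in[s^{-C},1/56]$ be computable in time $\operatorname{poly}(s)$. Let $d=s^q$, $D=\cN(0,I)$ and $\eta=\xi\epsilon$. No algorithm learns $s$-sparse halfspaces to error $\epsilon$, for all large $s$, in either of the following senses:
\begin{enumerate}
\item with probability $2/3$, in time $\operatorname{poly}(s)$, from at most $s^{2-\gamma}/\epsilon$ examples of any $\eta$-nasty version;
\item with probability $1-\delta$ for every given $\delta$, in time $\operatorname{poly}(s,\log\frac1\delta)$, from at most $C(s^{2-\gamma}+\log\frac1\delta)/\epsilon$ examples of any $\eta$-malicious version.
\end{enumerate}
\end{theorem}

Both parts are tight. The next proposition is a direct combination of the localization of~\cite{DKS18} with the estimator of~\cite{DKLP22}, included for comparison.

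\begin{proposition}\label{prop:upper}
There is an absolute constant $\xi_0>0$ such that for $D=\cN(0,I)$ and $\eta\le\xi_0\epsilon$, a polynomial-time algorithm learns $s$-sparse halfspaces to error $\epsilon$ with probability $1-\delta$ from $O\big((s^2\log d+\log\frac1\delta)/\epsilon\big)$ examples of any $\eta$-nasty version, and hence of any $\eta$-malicious version.
\end{proposition}

The rest of this section states the steps of the reduction.

\subsection{Spiked matrices at many scales}

Because $A$ has far more columns than rows, its low-order column moments are jointly close to Gaussian. They provide all the matrices $Y_{tj}$ at once.

\begin{lemma}\label{lem:tensor}
A randomized polynomial-time map takes $A$ to matrices $(Y_{tj})_{0\le j<t\le T}$ whose joint law is within $o(1)$ in total variation of the following. In the null case, $Y_{tj}=G_{tj}$. In the planted case, given $S$,
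\[
Y_{tj}=\lambda_{tj}\,v_tv_j^\top+G_{tj}.
\]
Here the $G_{tj}$ are independent Gaussian matrices. Moreover, $\lambda_{tj}^2/d_j=\Omega(N^{1/4})$.
\end{lemma}

\subsection{The hidden bridge}

\begin{lemma}\label{lem:bridge}
Let $a,g_1,\dots,g_T$ be i.i.d.\ $\cN(0,1)$, and define
\begin{equation}\label{eq:bridge}
z_t=\frac1{\nu_t}\Big(\sqrt\Lambda\,a-\sum_{j=1}^{t-1}z_j\Big)+g_t,\qquad 1\le t\le T.
\end{equation}
\begin{enumerate}
\item $\E\big(a-\Lambda^{-1/2}\sum_{t=1}^Tz_t\big)^2\le\tau^2$.
\item The law of $(z_1,\dots,z_T,a)$ is within $\tau/2$ in total variation of the law of $(\zeta_1,\dots,\zeta_T,\Lambda^{-1/2}\sum_{j=1}^\Lambda\zeta_j)$, where the $\zeta_j$ are i.i.d.\ $\cN(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:sim}
Algorithm~\ref{alg:main} runs in time $\operatorname{poly}(N)$. Up to $o(1)$ in total variation, its $n$ output pairs are i.i.d.\ with the following law. In the null case the law is $\cN(0,I_{d'+1})$. In the planted case, given $S$, it is a law $P_S$ under which $a\sim\cN(0,1)$, and
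\[
P_S\ge(1-\tau)\,\cG_S
\]
for a centered Gaussian law $\cG_S$ with two properties.
\begin{enumerate}
\item Under $\cG_S$ we have $a=\bar w\cdot x+\bar\sigma e$, where $\bar w\in\cV_S\setminus\{0\}$, $0\le\bar\sigma\le\tau$, and $e\sim\cN(0,1)$ is independent of $x$.
\item $\cG_S$ is within $\tau/2$ in total variation of the model
\begin{equation}\label{eq:ideal}
x\sim\cN(0,I),\qquad a=\sqrt{1-\sigma^2}\;w\cdot x+\sigma e,
\end{equation}
where $w\in\cV_S$ is a unit vector, $0\le\sigma\le\tau$, and $e\sim\cN(0,1)$ is independent of $x$.
\end{enumerate}
\end{proposition}

These conclusions remain true when $x$ is padded with independent $\cN(0,1)$ coordinates and the vectors in $\cV_S$ are padded with zeros. We do so freely.

\subsection{Exact isotropy and noiseless labels}

A malicious adversary cannot delete examples. Closeness in total variation is therefore not enough: the output law has to dominate a multiple of a legitimate clean law everywhere. The next lemma supplies the clean marginal.

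\begin{lemma}\label{lem:iso}
There is an absolute constant $c_0>0$ with the following property. Let $\alpha\in(0,1/2]$, and let $P$ be a log-concave density on $\R^d$ with $\TV(P,\cN(0,I))\le c_0\alpha^3$. Then there is an isotropic log-concave density $D$ with $D\le(1+\alpha)P$.
\end{lemma}

The label $\sign(a)$ would leave too few correctly labeled points near the decision boundary. We instead use the following \emph{labeling rule}: draw $y\in\{\pm1\}$ uniformly, keep $(x,y)$ if $ya\ge-\sqrt\tau$, and discard the pair otherwise.

\begin{proposition}\label{prop:label}
For every $\eta'\in(0,1/2)$ there is $\tau>0$, depending only on $\eta'$, such that the following holds. The labeling rule keeps each pair of Proposition~\ref{prop:sim} with probability at least $1/2$. In the null case, a kept label is uniform and independent of its instance. In the planted case, there are a unit vector $w^*\in\cV_S$ and an isotropic log-concave $D$ such that the law of a kept example is both an $\eta'$-malicious version of $D_{w^*}$ and an $\eta'$-nasty version of $\cN(0,I)_{w^*}$.
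\end{proposition}

\begin{remark}\label{rem:hole}
In this construction $D$ cannot be the standard Gaussian. Each hidden projection receives fresh noise of variance one, so their joint density given the label is at most $(2\pi)^{-T/2}$. For a Gaussian halfspace with $w^*\in\cV_S$, this density approaches $2(2\pi)^{-T/2}$ near the origin.
\end{remark}

\subsection{Proof sketch of Theorems~\ref{thm:main} and~\ref{thm:eps}}

We run the learner on kept examples and test its hypothesis on further ones. It predicts well in the planted case, and nothing predicts well in the null case. Every vector in $\cV_S$ is sparse and is also a rank-one tensor, so the same instance serves both classes. For Theorem~\ref{thm:eps} we add one dominant coordinate. The hidden vector then matters only in a band of mass $O(\epsilon)$, and each pair pays for $\Omega(1/\epsilon)$ examples. Appendix~\ref{app:main} gives the details.

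\section{Conclusion and Open Questions}\label{sec:conclusion}

Under the bipartite planted clique conjecture, malicious noise squares the number of examples needed to learn sparse or rank-one halfspaces efficiently. The sparsity exponent of~\cite{SZ21} is therefore optimal.

Three questions remain. First, we do not rule out a learner that has only constant confidence, tolerates only malicious noise, and works only for the exact standard Gaussian. Remark~\ref{rem:hole} shows where our reduction stops. Second, we use unbalanced bipartite graphs, and have not derived the results from the ordinary planted clique conjecture. Third, the number of blocks grows as $\eta/\epsilon$ decreases, so the reduction does not cover noise rates that are polynomially smaller than $\epsilon$.

\appendix

\section{Analysis of Algorithm~\ref{alg:main}}

\subsection{Proof of Lemma~\ref{lem:tensor}}

\textbf{Step 1: column moments.}
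Let $\mathcal U$ be the family of nonempty subsets of $[N]$ of size at most $R$, and let $K=|\mathcal U|\le N^R$. For $h\in\{\pm1\}^N$ put $\chi(h)=(\prod_{j\in U}h_j)_{U\in\mathcal U}$. Writing $A_l$ for the $l$-th column of $A$, compute
\[
F=M^{-1/2}\sum_{l=1}^M\chi(A_l)+g,\qquad g\sim\cN(0,I_K).
\]
Let $b_S\in\{0,1\}^{\mathcal U}$ be the indicator of the sets $U\subseteq S$. We claim that $F$ is within $o(1)$ in total variation of $\cN(0,2I)$ in the null case, and of $\cN(\kappa M^{-1/2}b_S,2I)$ given $S$ and $S'$ in the planted case.

Fix a Borel set $E$ and put $\psi(z)=\Pr(z+g\in E)$. For a unit vector $u$, differentiating the Gaussian density gives
\[
\partial_u^j\psi(z)=\E\big[\one\{z+g\in E\}\,\mathrm{He}_j(u\cdot g)\big],
\]
where $\mathrm{He}_j$ is the monic Hermite polynomial. Hence $|\partial_u\psi|\le1$ and $|\partial_u^3\psi|\le\sqrt6$.

For a uniform column, $\chi(A_l)$ has mean zero, covariance $I_K$ and norm $\sqrt K$. Following Lindeberg, replace these vectors one at a time by independent $\cN(0,I_K)$ vectors. The first two moments agree, so by Taylor's theorem each replacement changes $\Pr(F\in E)$ by $O((K/M)^{3/2})$. The total change is $O(K^{3/2}M^{-1/2})=O(N^{-R/2})$. This proves the claim in the null case.

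For $l\in S'$ the vector $\chi(A_l)$ has mean $b_S$. By independence of the columns,
\[
Z=M^{-1/2}\sum_{l\in S'}\big(\chi(A_l)-b_S\big)
\]
satisfies $\E\norm Z^2\le\kappa K/M$. Since $\psi$ is $1$-Lipschitz, replacing $Z$ by an independent $\cN(0,\kappa I/M)$ vector changes $\Pr(F\in E)$ by at most $2\sqrt{\kappa K/M}\le2N^{-R/2}$. All bounds are uniform in $E$, so the claim follows.

\medskip\noindent\textbf{Step 2: cloning.}
We may now treat the coordinates of $F/\sqrt2$ as independent Gaussians of variance one. Take such a coordinate, with mean $\theta$. Append $\Delta-1$ fresh standard Gaussians, and multiply by an orthogonal matrix whose first column has all entries equal to $\Delta^{-1/2}$. This gives $\Delta$ independent $\cN(\theta/\sqrt\Delta,1)$ variables. So for every $U\in\mathcal U$ we obtain $\Delta$ clones. Their mean is $\mu$ if we are in the planted case and $U\subseteq S$, and is zero otherwise.

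An entry of $Y_{tj}$ is indexed by a tuple in $[N]^{2r+t+j}$, of length at most $R$. Fill it with an unused clone for the set $U$ of elements of this tuple. A given $U$ arises from at most $R^R$ entries of each matrix, and there are at most $T^2$ matrices, so there are enough clones. The entries are independent with variance one. In the planted case the mean of $Y_{tj}$ is $\mu\,\one_S^{\otimes(r+t)}(\one_S^{\otimes(r+j)})^\top=\lambda_{tj}v_tv_j^\top$.

\medskip\noindent\textbf{Step 3: signal strength.}
We have $\mu^2=\Theta(N^{-8\beta R})$ and $s_ts_j=\Omega(N^{r+(t+j)/2-\beta R})$. Since $t-j\ge1$ and $9\beta R=1/4$,
\[
\lambda_{tj}^2/d_j=\Omega\big(N^{(t-j)/2-9\beta R}\big)=\Omega(N^{1/4}).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:bridge}}

Put $\rho_t=\sqrt\Lambda\,a-\sum_{j=1}^tz_j$, and note that $\nu_{t+1}=\nu_t-1$ and $\nu_{T+1}=L$. By~\eqref{eq:bridge},
\[
\frac{\rho_t}{\nu_{t+1}}=\frac{\rho_{t-1}}{\nu_t}-\frac{g_t}{\nu_{t+1}},
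\qquad\text{so}\qquad
\frac{\rho_T}{L}=\frac a{\sqrt\Lambda}-\sum_{t=1}^T\frac{g_t}{\nu_{t+1}} .
\]
It follows that
\[
\frac{\E\rho_T^2}{L^2}=\frac1\Lambda+\sum_{j=L}^{\Lambda-1}\frac1{j^2}
\le\frac1\Lambda+\frac1{L^2}+\frac1L-\frac1{\Lambda-1}\le\frac{L+1}{L^2}.
\]
As $\Lambda=L(L+1)$, we get $\E\rho_T^2/\Lambda\le1/L\le\tau^2$. This is the first part.

For the second part, generate the comparison law by revealing first $a=\Lambda^{-1/2}\sum_j\zeta_j$, which is $\cN(0,1)$, and then $\zeta_1,\dots,\zeta_T$. Just before $\zeta_t$ is revealed, $\nu_t$ variables remain, and we know only their sum $\rho=\sqrt\Lambda\,a-\sum_{j<t}\zeta_j$. So the conditional law of $\zeta_t$ is $\cN(\rho/\nu_t,\,1-1/\nu_t)$. In~\eqref{eq:bridge} the conditional mean is the same function of the past, and the conditional variance is $1$. By the chain rule, the Kullback--Leibler divergence of the comparison law from the law of~\eqref{eq:bridge} is
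\[
\sum_{t=1}^T\frac12\Big(-\frac1{\nu_t}-\log\Big(1-\frac1{\nu_t}\Big)\Big)\le\sum_{t=1}^T\frac1{2\nu_t^2}\le\frac1{2L}.
\]
We used $-u-\log(1-u)\le u^2$ for $0\le u\le1/2$. Pinsker's inequality bounds the total variation distance by $1/(2\sqrt L)\le\tau/2$. \qed

\subsection{Proof of Proposition~\ref{prop:sim}}

The running time is polynomial because $r$ and $T$ are constants. At a cost of $o(1)$, assume that the $Y_{tj}$ have exactly the laws in Lemma~\ref{lem:tensor}. In the planted case, fix $S$.

\medskip\noindent\textbf{Step 1: one round.}
The matrices $G_{tj}$ with first index $t$ are not used before round $t$. Condition on $a_1,\dots,a_n$, on the variables $B_{li}$, and on $X_0,\dots,X_{t-1}$. If round $t$ does not abort, then in the planted case
\begin{equation}\label{eq:round}
X_t=v_t\sum_{j<t}c_{tj}\,v_j^\top X_j+W_t,
\end{equation}
where
\[
W_t=\sum_{j<t}\frac{c_{tj}}{\lambda_{tj}}G_{tj}X_j+G_t\Gamma_t^{1/2}.
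\]
In the null case $X_t=W_t$. The rows of $W_t$ are independent centered Gaussian vectors with covariance $\sum_{j<t}(c_{tj}/\lambda_{tj})^2X_j^\top X_j+\Gamma_t=I_n$. Hence $W_t$ is conditionally a Gaussian matrix.

Define the \emph{ideal process} by the same $X_0$ and by~\eqref{eq:round} (or $X_t=W_t$ in the null case), with independent Gaussian matrices $W_t$ and no abort. The algorithm can be coupled to agree with the ideal process until it aborts.

\medskip\noindent\textbf{Step 2: aborting is unlikely.}
We show that in the ideal process, with probability $1-o(1)$,
\begin{equation}\label{eq:norms}
\norm{X_j}^2\le d_j\log^3N\qquad\text{for all }0\le j\le T.
\end{equation}
Write $X_0=H\operatorname{diag}(a_1,\dots,a_n)$. The $n\times n$ matrix $H$ has independent centered entries with variance at most $1/\tau$ and magnitude at most $\sqrt{s_0}/\tau$. The matrix Bernstein inequality~\cite[Theorem~1.6]{Tro12} gives
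\[
\Pr(\norm H\ge u)\le2n\exp\Big(-\frac{u^2/2}{n/\tau+\sqrt{s_0}\,u/(3\tau)}\Big).
\]
Since $s_0\le\sqrt n$, with probability $1-o(1)$ we have $\norm H=O(\sqrt{n\log N})$ and $\max_i|a_i|=O(\sqrt{\log N})$. This proves~\eqref{eq:norms} for $j=0$.

The $i$-th entry of $v_0^\top X_0$ is
\begin{equation}\label{eq:z0}
a_i\,(1-J_i/\tau),\qquad J_i=\sum_{l\in\operatorname{supp}(v_0)}B_{li}\sim\operatorname{Binomial}(s_0,\tau/s_0).
\end{equation}
Its second moment is at most $1/\tau$. By induction on $t$, the row vector multiplying $v_t$ in~\eqref{eq:round} has expected squared norm $O(n)$. Also $\E\norm{W_t}^2=O(d_t)$, because $n\le d_t$. So $\E\norm{X_t}^2=O(d_t)$, and Markov's inequality gives~\eqref{eq:norms} for $j\ge1$.

On the event~\eqref{eq:norms}, Lemma~\ref{lem:tensor} yields $\norm{I-\Gamma_t}=O(N^{-1/4}\log^3N)<1$ for every $t$. Thus the algorithm agrees with the ideal process with probability $1-o(1)$.

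\medskip\noindent\textbf{Step 3: the law of a pair.}
In the ideal process the pairs $(x_i,a_i)$ are i.i.d., and in the null case they are standard Gaussian. Let $P_S$ be their law in the planted case. The event $J_i=0$ is independent of $a_i$ and of the $W_t$, and has probability $(1-\tau/s_0)^{s_0}\ge1-\tau$. Let $\cG_S$ be the law of the pair conditioned on this event. Then $P_S\ge(1-\tau)\cG_S$.

By~\eqref{eq:round} and~\eqref{eq:z0}, under $\cG_S$ the projections $z_t=v_t\cdot x$ obey~\eqref{eq:bridge}. The component of $x$ orthogonal to $\cV_S$ is standard Gaussian and independent of $(z_1,\dots,z_T,a)$. Hence $\cG_S$ is a centered Gaussian law, and $\E[a\mid x]=\bar w\cdot x$ for some $\bar w\in\cV_S$. The residual is independent of $x$, and its variance is at most $\tau^2$ by the first part of Lemma~\ref{lem:bridge}. Since $a$ has variance $1>\tau^2$, we have $\bar w\ne0$. The second part of Lemma~\ref{lem:bridge} gives~\eqref{eq:ideal}, with $w=T^{-1/2}\sum_{t=1}^Tv_t$ and $\sigma^2=L/\Lambda\le\tau^2$. \qed

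\section{Isotropy and Labels}

\subsection{Proof of Lemma~\ref{lem:iso}}

All probabilities and expectations here are under $\cN(0,I)$. Let $\ell=(1+\alpha)P/\varphi$ and $\mathcal B=\{\ell<1+\alpha/2\}$. On $\mathcal B$ we have $P\le(1-\alpha/3)\varphi$, and so $\Pr(\mathcal B)\le3c_0\alpha^2$.

Let $\mathcal Q$ be the space of polynomials of degree at most two, with the Gaussian $L^2$ inner product and norm $\norm\cdot_2$. If $f\in\mathcal Q$ and $\norm f_2\le1/4$, the Hessian of $f$ has Frobenius norm at most $\sqrt2\norm f_2<0.36$. Consequently $e^f\varphi$ is log-concave. Moreover, all such functions $e^f$ are bounded by one square-integrable function of the form $C_d\exp(0.2\norm x^2)$.

On this ball of radius $1/4$, let $\Psi(f)$ be the orthogonal projection onto $\mathcal Q$ of
\[
\min(\ell,e^f)-1 .
\]
By dominated convergence, $\Psi$ is continuous. We claim that whenever $\norm f_2=1/4$,
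\begin{equation}\label{eq:outward}
\langle\Psi(f),f\rangle=\E\big[(\min(\ell,e^f)-1)\,f\big]>0 .
\end{equation}

Outside $\mathcal B$ the integrand is nonnegative. If in addition $|f|\ge1/8$, it is at least $\frac18\min(\alpha/2,\,1-e^{-1/8})\ge\alpha/40$. Gaussian hypercontractivity gives $\E f^4\le81(\E f^2)^2$, so $\Pr(|f|\ge1/8)\ge1/144$ by the Paley--Zygmund inequality. On $\mathcal B$ we have $|\min(\ell,e^f)-1|\le1$, so by Cauchy--Schwarz this set contributes at least $-\frac14\sqrt{\Pr(\mathcal B)}$. Altogether,
\[
\langle\Psi(f),f\rangle\ge\frac\alpha{40}\Big(\frac1{144}-3c_0\alpha^2\Big)-\frac{\sqrt{3c_0}}4\,\alpha ,
\]
which is positive for a small absolute constant $c_0$.

It follows that $\Psi$ has a zero in the ball. Otherwise Brouwer's theorem would give a fixed point of $f\mapsto-\Psi(f)/(4\norm{\Psi(f)}_2)$, which would contradict~\eqref{eq:outward}. Let $f$ be a zero, and set
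\[
D=\min\big((1+\alpha)P,\;e^f\varphi\big).
\]
This is a minimum of two log-concave functions, so it is log-concave. The equation $\Psi(f)=0$ says that $D$ and $\varphi$ have the same moments of degree at most two. Hence $D$ is a probability density with mean zero and identity covariance. \qed

\subsection{Proof of Proposition~\ref{prop:label}}

In both cases $a\sim\cN(0,1)$, so a pair is kept with probability $\Phi(\sqrt\tau)\ge1/2$. In the null case $x$ is independent of $(a,y)$, and the two labels are kept with equal probability.

Consider the planted case. Let $P$ be the marginal law of $x$ under $\cG_S$, and let $w^*=\bar w/\norm{\bar w}$. Under $\cG_S$ and given $x$, the rule draws $y=\sign(w^*\cdot x)$ with probability $1/2$. In that event $ya=|\bar w\cdot x|+y\bar\sigma e$, so the example is kept with probability at least $\Phi(\tau^{-1/2})$. Therefore the law $Q$ of a kept example satisfies
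\[
Q\ge\omega P_{w^*},\qquad\omega=\frac{(1-\tau)\,\Phi(\tau^{-1/2})}{2\,\Phi(\sqrt\tau)} .
\]
Note that $\omega\to1$ as $\tau\to0$. Put $\alpha=\eta'/2$, and choose $\tau\le\min(c_0\alpha^3,\alpha)$ so small that $\omega\ge1-\alpha$. The law $P$ is a Gaussian within $\tau/2$ of $\cN(0,I)$. Lemma~\ref{lem:iso} gives an isotropic log-concave $D\le(1+\alpha)P$, and hence
\[
Q\ge\frac{1-\alpha}{1+\alpha}\,D_{w^*}\ge(1-\eta')\,D_{w^*}.
\]
Finally, $\TV(Q,\cN(0,I)_{w^*})\le(1-\omega)+\tau/2\le\eta'$. \qed

\section{Proofs of the Lower Bounds}\label{app:main}

We stop the learner and its hypothesis if they exceed their time or sample bounds. This makes the tests below run in polynomial time on every input.

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that such a learner exists. Let $\eta'=\min\{\eta,(1/2-\epsilon)/2\}$ and take $\tau$ from Proposition~\ref{prop:label}. This fixes $T$. Let $r$ be a multiple of $q$ with $r>q^2T/\gamma$.

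\medskip\noindent\textbf{Step 1: embedding $\cV_S$ in the class.}
For the sparse class, put $s=\lceil2N^{(r+T)/2}\rceil$. Every vector in $\cV_S$ is $s$-sparse, and $d'\le s^2\le s^q$. We pad to dimension $s^q$. By the choice of $r$,
\[
m=O\big(N^{(r+T)(1-\gamma/2)}\big)=o(N^r).
\]

For the tensor class, put $p=2N^{r/q+T}$. The coordinates of $\R^{d'}$ are indexed by $[N]^r\times\mathcal I$, where $\mathcal I$ is the disjoint union of $[N],[N]^2,\dots,[N]^T$ and $|\mathcal I|\le2N^T$. Every vector in $\cV_S$ has the form
\[
\one_S^{\otimes r}\otimes w'=\big(\one_S^{\otimes r/q}\big)^{\otimes(q-1)}\otimes\big(\one_S^{\otimes r/q}\otimes w'\big),\qquad w'\in\R^{\mathcal I}.
\]
This is a rank-one tensor of order $q$ whose sides are at most $p$. We pad each side to $p$. Again
\[
m=O\big(N^{(r/q+T)(q-\gamma)}\big)=o(N^r).
\]
Neither embedding depends on $S$.

\medskip\noindent\textbf{Step 2: the test.}
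Run Algorithm~\ref{alg:main}, pad the instances, and apply the labeling rule. Since $m+N=o(n)$, at least $m+N$ examples are kept with probability $1-o(1)$. Up to $o(1)$ in total variation, the first $m+N$ of them are i.i.d.\ with the law in Proposition~\ref{prop:label}. Give $m$ of them to the learner and evaluate its hypothesis on the other $N$. Declare the planted case if the empirical error is at most $(\epsilon+\eta'+1/2)/2$.

In the planted case the input satisfies the learner's promise, in either noise model. With probability at least $2/3$ the hypothesis has error at most $\epsilon$, and then its error on a kept example is at most $\epsilon+\eta'<1/2$. In the null case every hypothesis has error exactly $1/2$ on a kept example. By Hoeffding's inequality the test has advantage at least $2/3-o(1)$. This contradicts Assumption~\ref{as:bpc}. \qed

\subsection{Proof of Theorem~\ref{thm:eps}}

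Choose $\tau$ with $224\sqrt\tau\le\min\{\xi,1/(4C)\}$. Choose $r$ and $s$ as for the sparse class above, so that $s^{2-\gamma}=o(n)$. Pad the pairs to dimension $d-1$, and put
\[
b=56\epsilon\le1,\qquad \eta'=4b\sqrt\tau=224\sqrt\tau\,\epsilon .
\]

\medskip\noindent\textbf{Step 1: generating examples.}
Draw a new coordinate $x_0\sim\cN(0,1)$.
\begin{itemize}
\item If $|x_0|\le b/\sqrt\tau$, take the next unused pair $(x,a)$ and set $y=\sign(x_0+ba)$.
\item Otherwise draw a fresh $x\sim\cN(0,I)$ and set $y=\sign(x_0)$.
\end{itemize}
The example is $((x_0,x),y)$. The first case has probability at most $b/\sqrt\tau=O(\epsilon)$. So generating $O((s^{2-\gamma}+N)/\epsilon)$ examples uses $o(n)$ pairs in expectation, and the supply runs out with probability $o(1)$. Up to this error and that of Proposition~\ref{prop:sim}, the examples are i.i.d. Call their law $Q$.

\medskip\noindent\textbf{Step 2: the planted case.}
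Let $w$ be as in~\eqref{eq:ideal}, and let $w^*$ be the unit vector proportional to $(1,bw)$. It is $s$-sparse for large $N$. Write $Q^*=\cN(0,I)_{w^*}$. We claim that $\TV(Q,Q^*)\le\eta'$.

The law $P_S$ is within $2\tau$ of the model~\eqref{eq:ideal}. Replacing $P_S$ by this model changes $Q$ by at most $2\tau\cdot b/\sqrt\tau=2b\sqrt\tau$. After the replacement the instance is standard Gaussian, so it remains to bound the probability of a wrong label. We use that the density of $x_0$ is at most $1/2$.

Inside the band, a wrong label requires $x_0$ to lie between $-ba$ and $-b\,w\cdot x$. Since $\E(a-w\cdot x)^2\le2\sigma^2$, this has probability at most $\frac b2\,\E|a-w\cdot x|\le b\tau$. Outside the band, a wrong label requires $b/\sqrt\tau<|x_0|\le b\,|w\cdot x|$. This has probability at most
\[
b\,\E\big(|w\cdot x|-\tau^{-1/2}\big)_+\le b\sqrt\tau\;\E(w\cdot x)^2=b\sqrt\tau .
\]
The three terms sum to at most $4b\sqrt\tau=\eta'$, as claimed.

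\medskip\noindent\textbf{Step 3: both kinds of learner succeed on $Q$.}
Since $\eta'\le\eta$, the law $Q$ is an $\eta$-nasty version of $Q^*$. A learner of the first kind therefore succeeds with probability at least $2/3$.

For a learner of the second kind, let $\tilde Q$ be the probability measure proportional to the pointwise maximum of $Q$ and $Q^*$. The normalizing constant is $1+\TV(Q,Q^*)\le1+\eta'$. Hence
\[
\tilde Q\ge(1-\eta)\,Q^*\qquad\text{and}\qquad Q\le(1+\eta')\,\tilde Q .
\]
Run the learner with $\delta=\exp(-s^{2-\gamma})$. It takes polynomial time and uses at most $m=\lfloor2Cs^{2-\gamma}/\epsilon\rfloor$ examples. By the first inequality, it fails on examples from $\tilde Q$ with probability at most $\delta$. By the second, it fails on examples from $Q$ with probability at most
\[
(1+\eta')^m\delta\le e^{\eta'm}\delta\le\sqrt\delta=o(1),
\]
where we used $\eta'\le\epsilon/(4C)$. For either learner, a successful hypothesis has error at most $\epsilon+\eta'\le2\epsilon$ under $Q$.

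\medskip\noindent\textbf{Step 4: the null case and the test.}
In the null case $a$ is independent of the instance. Whenever $|x_0|\le b$, each label has conditional probability at least $\Phi(-1)$. Thus every hypothesis has error at least $2b\,\varphi(1)\Phi(-1)\ge b/14=4\epsilon$ under $Q$.

Evaluate the hypothesis on $\lceil N/\epsilon\rceil$ further examples, and declare the planted case if its empirical error is at most $3\epsilon$. By the Chernoff bound this test has advantage at least $2/3-o(1)$, contradicting Assumption~\ref{as:bpc}. \qed

\section{Proof of Proposition~\ref{prop:upper}}

We use the main theorem of~\cite{DKLP22} in the following form. Let $\alpha$ be below a small absolute constant. Consider a distribution on $\R^d$ with a $2s$-sparse mean, covariance at most $I$, and coordinates whose central fourth moments are $O(1)$. Take $O((s^2\log d+\log\frac1\delta)/\alpha)$ samples, of which an $\alpha$ fraction are replaced arbitrarily. Then a polynomial-time algorithm estimates the mean to Euclidean error $O(\sqrt\alpha)$ with probability $1-\delta$.

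Let $J=\lceil\log_2(1/\epsilon)\rceil$. Phase $j=0,\dots,J-1$ starts with an $s$-sparse vector $u$ such that $\norm{u-w^*}\le\rho:=2^{-j}$. We take $u=0$ in phase $0$, and $u$ is a unit vector afterwards. Put
\[
\delta_j=2^{j-J}\delta,\qquad n_j=C_1\Big(s^2\log d+\log\frac1{\delta_j}\Big),\qquad H=I-(1-\rho)uu^\top,
\]
where $C_1$ is a large constant.

Draw $4n_j/\rho$ examples, and keep each with probability $\exp(-(\rho^{-2}-1)(u\cdot x)^2/2)$. A clean example is kept with probability $\rho$, and then $H^{-1}x\sim\cN(0,I)$. So for kept clean examples, $yH^{-1}x$ has mean $\sqrt{2/\pi}\,w'$, where $w'=Hw^*/\norm{Hw^*}$ is $2s$-sparse. Its covariance is at most $I$ and its coordinates have bounded fourth moments.

Couple the drawn examples to clean ones, so that each differs independently with probability at most $\eta\le\xi_0\rho$, and use the same coins to decide which to keep. Let $\xi_0\le\alpha/8$. With probability $1-e^{-\Omega(\alpha n_j)}$, at most $\alpha n_j$ examples differ and both sequences contain at least $n_j$ kept examples. The first $n_j$ kept examples of the two sequences then share all but $\alpha n_j$ elements. For a small constant $\alpha$, the estimator therefore yields $\hat w$ with $\norm{\hat w-w'}\le1/16$, except with probability $\delta_j$.

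We have $\norm{Hw^*}\le\norm{Hu}+\norm{w^*-u}\le2\rho$. To undo the whitening we must apply $H^{-1}$. In phase $0$ we have $H=I$, and $\hat w$ is within $1/16$ of $w^*$. In later phases, write $w^*=(u\cdot w^*)u+w_\perp$. Then $u\cdot w^*\ge7/8$, so
\[
u\cdot w'=\frac{\rho\,(u\cdot w^*)}{\norm{Hw^*}}\ge\frac7{16},
\qquad
\frac{w^*}{u\cdot w^*}=u+\rho\,\frac{w'_\perp}{u\cdot w'},
\]
where $\perp$ denotes the component orthogonal to $u$. The map $z\mapsto z_\perp/(u\cdot z)$ is Lipschitz with an absolute constant on the ball of radius $1/16$ around $w'$. After decreasing the constant $\alpha$ if necessary, the vector $\hat z=u+\rho\,\hat w_\perp/(u\cdot\hat w)$ thus satisfies $\norm{(u\cdot w^*)\hat z-w^*}\le\rho/8$. In phase $0$ put $\hat z=\hat w$.

In every phase, some positive multiple of $\hat z$ is within $\rho/8$ of $w^*$. Keep the $s$ largest entries of $\hat z$ and normalize. The result does not depend on the scale of $\hat z$, and each of the two operations at most doubles the distance to $w^*$. This gives an $s$-sparse unit vector within $\rho/2$ of $w^*$, which starts the next phase.

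The final vector is within $\epsilon$ of $w^*$, so its error is at most $\epsilon$. The failure probabilities sum to at most $\delta$, and the number of examples is
\[
\sum_{j<J}4\cdot2^jn_j=O\Big(\frac{s^2\log d+\log(1/\delta)}\epsilon\Big).
\]
\qed

\end{document}
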